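# Frequency Control through MTDC Transmission Systems under Hard Limits: A Log-Squared Bound That Is Sharp on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study asynchronous AC areas that are joined by a multi-terminal HVDC grid and exposed to arbitrary time-varying power imbalances, with hard limits on DC voltages and reserves. Each area is one aggregate machine, and the DC grid is resistive and linearized. Controllers are compared with a schedule that knows the future. For any connected grid we construct a nonlinear feedback of all the frequencies. Given a relative margin $\varepsilon\le q$ on the voltage band and the reserves, it keeps the frequencies within $O(q^2/\varepsilon)$ times the band of the schedule, provided that delays, sensor errors and DC capacitances are small. Here $q$ is logarithmic in the number $n$ of areas and in the spread of the parameters. On a uniform ring this order is optimal among all causal controllers: for large $n$ and $n^{-1/20}\le\varepsilon\le c\log n$, the best factor is $\Theta(\log^2 n/\varepsilon)$. On the same ring and for fixed $\varepsilon$, the factor is at least a power of $n$ for every linear controller, and for every decentralized monotone droop from frequency to DC voltage.

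## I. Introduction

A major reason for joining asynchronous AC systems by a multi-terminal HVDC (MTDC) grid is that they can then absorb each other's power imbalances. Power crosses a DC grid only when the terminal voltages differ, and the voltages must stay in a narrow band. Whatever an area can neither export nor cover from its reserves goes into its rotating mass and moves its frequency. An operator therefore has to hold voltages, reserves and frequencies within limits at every instant, while renewable generation keeps the imbalances changing.

In [1], primary reserves are shared by letting each DC voltage follow the local frequency. In [2], a decentralized droop controller is analyzed together with the voltage dynamics. Our starting point is the work of Andreasson, Wiget, Dimarogonas, Johansson and Andersson [3]. They state the control objective as three tolerances, on generation, voltage and frequency, and they tighten the bounds of [2] with a secondary layer that uses communication. Optimal steady states are treated in [4] and, for hybrid AC/DC networks, in [5]. These guarantees concern constant imbalances, and [4, Remark 4] notes that capacity limits are left out. In [6], the voltages of a DC microgrid are contained at all times, while the sharing objective is again a steady state. None of these works shows whether feedback can cope with every imbalance that the system is physically able to absorb.

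Comparison with a clairvoyant schedule is the subject of competitive control. For unconstrained linear-quadratic problems, optimal competitive controllers are derived in [7], [8], and they are linear. The extra resources needed for causal balancing are called the price of causality in [9], and suboptimality bounds for online control of storage networks are given in [10]. It is also known that nonlinear controllers can beat linear ones in peak norms [11]. We know of no published result that gives the order of the peak-norm ratio on a resistive network with a voltage band.

In this paper we require the three tolerances to hold at all times. The controller may exceed the voltage band and the reserves of the clairvoyant schedule by a fraction $\varepsilon$, and we ask by what factor it must exceed the frequency band. For the linearized model of [3] we prove three results.

1. On a uniform ring with fixed $\varepsilon$, the factor grows at least like $n^{c/(1+\varepsilon)}$ for every linear controller, whatever its gains, order and communication graph. This includes the controllers of [2]–[4]. The same bound holds for decentralized monotone droop from frequency to voltage, with saturations and deadbands allowed.
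2. On every connected grid, droop combined with an explicit nonlinear secondary layer has factor $O(q^2/\varepsilon)$ for $\varepsilon\le q$, if delays, sensor errors and DC capacitances are small. The number $q$ is $O(\log n)$ when the parameter ratios are polynomial in $n$.
3. On the ring, for large $n$ and $n^{-1/20}\le\varepsilon\le c\log n$, every causal controller has factor at least $c\log^2n/\varepsilon$. The second result is thus sharp in both $n$ and $\varepsilon$.

Several ideas in the proofs have precedents. The secondary layer is a steepest descent rule, like max-weight scheduling [12]. Its key estimate uses the heat-flow method of Littlewood–Paley theory [13], [14]. Hiding information at many scales is the method behind lower bounds for clock synchronization [15]. A pursuer with noisy observations and no speed advantage is known to fall behind [16], and a linear problem with bounded nonlinear solutions but no bounded linear ones appears in [17].

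Section II fixes notation, and Section III gives the model and the objective. Section IV proves the first result and Section V the other two. Section VI concludes.

## II. Preliminaries

The HVDC lines form a connected undirected graph on $\{1,\dots,n\}$, in which $\mathcal N_i$ is the set of neighbors of $i$. Its Laplacian with edge weights $1/R_{ij}$ is $\mathcal L_R$. Products, powers, absolute values and inequalities of vectors are taken entrywise. So are $\operatorname{sign}$ and $\operatorname{sat}(u)=\max(-1,\min(1,u))$.

An *array* $F=(F_t)$ is a sequence of vectors indexed by integer time, and $(DF)_t=F_{t+1}-F_t$. Entry $i$ of $F_t$ is written $F_t(i)$. For vectors and arrays, $\|\cdot\|_\infty$ is the supremum of the absolute values of the entries. The positive constants $c,c_0,c_1,\dots$, and those implied by $O(\cdot)$, are absolute.

## III. Model and problem setup

We use the model of [3]. All variables are deviations from a nominal operating point, at which the system starts:

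$$C_i\dot V_i=-\sum_{j\in\mathcal N_i}\frac{V_i-V_j}{R_{ij}}+\frac{P_i^{\rm inj}}{V^{\rm nom}},\qquad m_i\dot\omega_i=P_i^{\rm gen}+P_i^m-P_i^{\rm inj}.\tag{1}$$

Here $V_i$ is the DC voltage, $C_i>0$ the capacitance, $\omega_i$ the frequency and $m_i>0$ the inertia. The controls are the generation $P_i^{\rm gen}$ and the converter power $P_i^{\rm inj}$. The imbalance $P^m$ is any locally integrable signal.

With $M=\operatorname{diag}(m_i)$, $C=\operatorname{diag}(C_i)$ and $L=V^{\rm nom}\mathcal L_R$, eliminating $P^{\rm inj}$ gives

$$M\dot\omega+V^{\rm nom}C\dot V=P^{\rm gen}+P^m-LV.\tag{2}$$

A *trajectory* is a solution $(\omega,V,P^{\rm gen})$ of (2) in which $\omega$ and $V$ are absolutely continuous and start at zero. It determines $P^{\rm inj}$ through (1).

We are given tolerances $e^\omega,e^V>0$ and reserves $e_i^{\rm gen}\ge0$, not all zero. We are also given a compact convex set $\mathcal V\subseteq[-e^V,e^V]^n$ that contains $0$. This set may include ratings of line currents and of the terminal currents $\mathcal L_RV$. An imbalance is *feasible* if it has a trajectory $(\omega^*,V^*,P^{{\rm gen}*})$ with

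$$V^*(t)\in\mathcal V,\qquad |P_i^{{\rm gen}*}(t)|\le e_i^{\rm gen},\qquad |\omega_i^*(t)|\le e^\omega\qquad\text{for all } i,t.$$

Such a trajectory is called a *schedule*. It may depend on the whole future of $P^m$.

A *controller* assigns a trajectory to each imbalance. It is *causal* if the trajectory on $[0,t]$ depends only on $P^m$ on $[0,t]$, and *linear* if the trajectory depends linearly on $P^m$.

**Objective 1** (margin $\varepsilon\ge0$, factor $\alpha\ge0$). For every feasible imbalance and all $i$ and $t$,

$$V(t)\in\mathcal V+\varepsilon e^V[-1,1]^n,\qquad |P_i^{\rm gen}(t)|\le(1+\varepsilon)e_i^{\rm gen},\qquad|\omega_i(t)|\le\alpha e^\omega .$$

**Remark 1.** In [3], generation is measured from the fair share $-\frac1n\sum_jP_j^m$. If this signal is measured, that version reduces to ours by subtracting the mean imbalance from $P_i^m$ and adding it to $P_i^{\rm gen}$.

Our lower bounds hold for the following system. The upper bound does not use this assumption.

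**Assumption 1** (uniform ring). The graph is the cycle $\mathbb Z_n$ with $n\ge3$. Moreover $m_i=R_{ij}=V^{\rm nom}=e^V=e^\omega=1$, $\;C_i=e_i^{\rm gen}=1/n$ and $\mathcal V=[-1,1]^n$.

On the ring we represent positions by integers of least absolute value, and we write

$$y=\omega+V/n,\qquad \beta=1+\varepsilon,\qquad \alpha'=\alpha+\beta/n.$$

Then $\dot y=P^{\rm gen}+P^m-LV$, and Objective 1 implies $\|y\|_\infty\le\alpha'$.

## IV. Linear and decentralized MTDC control

In this section we show that the usual controller structures cannot meet Objective 1 with a small factor. Besides linear controllers, we consider the *decentralized droop*

$$V_i=\psi_i(\omega_i),\tag{3}$$

where each $\psi_i$ is Lipschitz and nondecreasing, with $\psi_i(0)=0$. With (3), the generation may be any function of the past of all frequencies and voltages, subject to $|P_i^{\rm gen}|\le(1+\varepsilon)e_i^{\rm gen}$.

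We first describe a family of feasible imbalances. Fix a Lipschitz function $\rho:[0,1]\to[0,1]$ that vanishes at both ends and has integral $\gamma=1-1/n$. An array $F$ *generates* the imbalance

$$P^m(t+s)=\rho(s)LF_t,\qquad t=0,1,\dots,\quad s\in[0,1].$$

Let $y_t=y(t)$, and let $\bar P_t$ and $\bar V_t$ be the integrals of $P^{\rm gen}$ and $V$ over $[t,t+1]$. Every trajectory on the ring then satisfies

$$Dy=\bar P+L(\gamma F-\bar V).\tag{4}$$

**Lemma 1.** Let Assumption 1 hold. Suppose that $F=v-DZ$, where $Z_0=0$, $\|v\|_\infty\le1$ and $\|LZ\|_\infty\le\frac12$. Then $F$ generates a feasible imbalance.

*Proof.* Take $P^{{\rm gen}*}=0$ and $V^*(t+s)=\rho(s)v_t$. During $[t,t+1]$, the vector $y^*$ moves along the segment from $-\gamma LZ_t$ to $-\gamma LZ_{t+1}$. Hence $\|\omega^*\|_\infty\le\frac12+\frac1n\le1$. ∎

**Theorem 1.** Let Assumption 1 hold. Suppose that Objective 1 is met either (a) by a linear controller, which may be time-varying and need not be causal, or (b) by a decentralized droop (3). Then

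$$\alpha+1+\varepsilon\ \ge\ c\,n^{c/(1+\varepsilon)} .$$

*Proof.* Let $B=\lceil c_1(\alpha+\beta)\rceil$, where $c_1$ is a sufficiently large constant. It suffices to prove $n\le B^{O(\beta)}$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$.

(a) Let $F=v-DZ$ with finitely supported $v,Z$ and $Z_0=0$. Apply the imbalance generated by $F/\gamma$. By Lemma 1, linearity and $\gamma\ge2/3$, the responses $\bar V$, $\bar P$ and $y$ are bounded by $3\beta$, $3\beta/n$ and $3\alpha'$, respectively, times $\max(\|v\|_\infty,\|LZ\|_\infty)$.

We make these responses shift invariant by averaging. Given a finitely supported array on $\mathbb Z\times\mathbb Z_n$, shift it by $u\in\{T,\dots,2T-1\}\times\mathbb Z_n$, compute the responses, shift them back, and average over $u$. By a diagonal argument, the averages for the unit impulse converge pointwise along some sequence $T\to\infty$. Translating the range of $u$ by a fixed amount changes an average by a quantity that tends to zero. The limits therefore exist for all finitely supported arrays, and they define convolution operators $\mathsf V,\mathsf P,\mathsf Y$.

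These operators obey the bounds above and commute with $D$ and $L$. By (4), they satisfy $D\mathsf YF=\mathsf PF+L(F-\mathsf VF)$. The linear functional $H(F)=(\mathsf VF)_0(0)$ thus has the properties

$$|H(F)|\le3\beta\|F\|_\infty,\qquad |H(DZ)|\le3\beta\|LZ\|_\infty,\tag{5}$$

$$|H(LY)-(LY)_0(0)|\le3\alpha'\|DY\|_\infty+3\beta\|Y\|_\infty/n\tag{6}$$

for all finitely supported arrays $F,Z,Y$.

Let $J$ be the number of integers $j\ge1$ with $B^{4j+1}\le n$. For each such $j$, put $\ell=B^{2j}$ and

$$Y_t(i)=-\frac{i^2}{2}\,\zeta\Big(\frac i\ell\Big)\zeta\Big(\frac{t}{B\ell^2}\Big),\qquad Z_t(i)=t\,\zeta\Big(\frac{Bt}{\ell^2}\Big)\zeta\Big(\frac i\ell\Big),\qquad F^j=LY-DZ .$$

Then $\|F^j\|_\infty=O(1)$, while $\|DY\|_\infty$, $\|LZ\|_\infty$ and $\|Y\|_\infty/n$ are all $O(1/B)$. Both $LY$ and $DZ$ equal $1$ on the box $|i|\le\ell$, $|t|\le\ell^2/B$. Hence (5) and (6) give $H(F^j)\ge\frac12$.

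The array $F^j$ vanishes on this box and outside the box $|i|\le4\ell$, $|t|\le4B\ell^2$. The arrays $F^j$ therefore have disjoint supports, so

$$J/2\le H\Big(\sum_jF^j\Big)=O(\beta).$$

Since $n<B^{4J+5}$, the claim follows.

(b) Let $J=\lfloor4\beta\rfloor+1$, and suppose that $n\ge B^{4J}$. We construct a closed-loop trajectory that violates Objective 1. For $j=1,\dots,J$ let

$$\ell_j=B^{2(J-j)},\qquad I_j=\{i:|i|\le\ell_j\},\qquad T_j=2B^3\ell_j^2.$$

Stage $j$ lasts for a time $T_j$. During it, each $\omega_i$ with $i\in I_j$ rises linearly to the first value at which $\psi_i=j/4$. If there is no such value below $\alpha+1$, it rises to $\alpha+1$. The other frequencies are held constant. We stop after the first stage in which a frequency reaches $\alpha+1$. If there is no such stage, we end with $V_0=J/4>\beta$. In either case a limit is violated.

These frequencies determine $V$ and $P^{\rm gen}$, and we define $P^m$ by (2). It remains to show that $P^m$ is feasible.

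Let $\Delta_j$ be the increment of $\omega$ in stage $j$. Its entries are nonnegative and sum to at most $3\ell_j(\alpha+1)$. Let $\bar\Delta_j$ spread the same sum uniformly over $|i|\le B^2\ell_j$, so that $\|\bar\Delta_j\|_\infty\le1/B$. A unit current between two nodes causes potential differences no larger than their distance. By superposition, there is a vector $w_j$ with

$$Lw_j=\Delta_j-\bar\Delta_j,\qquad\|w_j\|_\infty\le3\ell_j(\alpha+1)\cdot2B^2\ell_j\le T_j/2 .$$

Let $\zeta_k(i)=\zeta(3i/\ell_k)$. In stage $j$ take $P^{{\rm gen}*}=0$ and

$$V^*=V-\tfrac14\sum_{k<j}\zeta_k+w_j/T_j .$$

In this stage, $V$ equals $\frac14\sum_{k<j}1_{I_k}$ plus a vector supported on $I_j$ with entries in $[0,\frac14]$. Since $1_{I_k}-\zeta_k$ is supported on $I_k\setminus I_{k+1}$, we get $\|V^*\|_\infty\le\frac34$.

Subtracting the two copies of (2) gives

$$\omega^*=\Big[\omega+\int_0^tL(V-V^*)\Big]+\frac{V-V^*}{n}-\int_0^tP^{\rm gen}.$$

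In stage $j$ the bracket has derivative $\bar\Delta_j/T_j+\frac14\sum_{k<j}L\zeta_k$. We have $\|L\zeta_k\|_\infty=O(\ell_k^{-2})$, and the time remaining after stage $k$ is at most $4\ell_k^2/B$. The bracket is therefore $O(J/B)$. The total time is at most $4B^{4J-1}\le4n/B$, so the other two terms are $O(\beta/B)$. Hence $\|\omega^*\|_\infty\le\frac12$.

Finally, replace the jumps of $V^*$ at the beginnings of the stages by sufficiently short ramps. After the last stage, hold $V^*$ constant and set $P^m=LV^*$. This is a schedule, which contradicts Objective 1. Thus $n<B^{4J}$. ∎

## V. Distributed secondary frequency control

In this section we add a nonlinear secondary layer to a saturated droop, and we show that the result has optimal order on the ring. Define

$$K=e^VL+\operatorname{diag}(e_i^{\rm gen}),\qquad A=M^{-1}K,\qquad S_\theta=\exp(-\theta A).$$

With $\pi_i=m_i/\sum_jm_j$, let

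$$\langle x,x'\rangle=\sum_i\pi_ix_ix_i',\qquad \|x\|_p^p=\sum_i\pi_i|x_i|^p.$$

These norms are nondecreasing in $p$. The matrix $A$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$. Both $K^{-1}$ and $S_\theta$ are entrywise nonnegative, and the row sums of $S_\theta$ are at most one.

Let $\lambda$ be the smallest eigenvalue of $A$, and let $\bar a=\max_iA_{ii}$. Let $q$ be the smallest even integer with

$$q\ge6,\qquad q\ge\log_2\chi,\qquad\text{where }\chi=\frac{\bar a}{\lambda\min_i\pi_i}.\tag{7}$$

Note that $\lambda\ge\min_ie_i^{\rm gen}/m_i$. Hence $q=O(\log n)$ if the ratios between the inertias, and those between the powers $e^VV^{\rm nom}/R_{ij}$ and $e_i^{\rm gen}$, are bounded by a fixed polynomial in $n$.

As in the first controller of [3], each area receives information from all the others. We assume that all areas hold the same piecewise constant vector $z(t)$ of frequency samples. Each $z_i(t)$ is within $\nu\ge0$ of $\omega_i(s)$ for some $s\in[t-h,t]$, where $h>0$ and $\omega=0$ at negative times. Any connected communication graph that relays the samples within this delay is sufficient.

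The secondary layer uses the map

$$G(z)=\int_0^\infty S_\theta\big[(S_\theta z)^{q-1}\big]\,d\theta .\tag{8}$$

The entry $G_i$ can be read as the cost of one more unit of energy in area $i$. Let $\hat v(z)$ maximize $G(z)^TLv$ over $v\in\mathcal V$, with a fixed rule for ties. When $\mathcal V$ is the whole band, we may take $\hat v=e^V\operatorname{sign}(LG(z))$. The controller is

$$\begin{aligned}P_i^{\rm gen}&=-e_i^{\rm gen}\big(\operatorname{sign}G_i(z)+\varepsilon\operatorname{sat}(z_i/\Omega)\big),\\ V_i^{\rm set}&=\hat v_i(z)+\varepsilon e^V\operatorname{sat}(z_i/\Omega),\\ P_i^{\rm inj}&=(LV)_i+V^{\rm nom}C_i\,(V_i^{\rm set}-V_i)/h .\end{aligned}\tag{9}$$

The last line uses only the local voltage and terminal current, and it gives $h\dot V=V^{\rm set}-V$. The droop range is

$$\Omega=\frac{750\,q^2\eta}{\varepsilon},\qquad \eta=e^\omega+\nu+(2+\varepsilon)\Big(\max_i\frac{V^{\rm nom}C_ie^V}{m_i}+4\bar ah\Big).\tag{10}$$

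### A. Invariance analysis

**Theorem 2.** Consider (1) on any connected grid, with the controller (9) and $0<\varepsilon\le q$. The voltage and generation limits of Objective 1 hold for every imbalance. For every feasible imbalance,

$$\|\omega(t)\|_\infty\le\Omega\qquad\text{for all }t\ge0.$$

In particular, if $\eta\le2e^\omega$, then Objective 1 holds with $\alpha=1500\,q^2/\varepsilon$.

The proof uses the Lyapunov function

$$\Phi(x)=\frac1q\int_0^\infty\|S_\theta x\|_q^q\,d\theta,\qquad W(x)=\big(2\lambda q\,\Phi(x)\big)^{1/q}.$$

The gradient of $\Phi$ with respect to $\langle\cdot,\cdot\rangle$ is $G$. Integrating $\frac{d}{d\theta}\|S_\theta x\|_q^q$ gives

$$\langle G(x),Ax\rangle=\|x\|_q^q/q.\tag{11}$$

**Lemma 2.** For all $x$, we have $W(x)\le\|x\|_q$, $\;\|x\|_\infty\le2\|x\|_q$ and $\|x\|_\infty\le2.7\,W(x)$.

*Proof.* By Jensen's inequality, $|S_\theta x|^{q/2}\le S_\theta|x|^{q/2}$. Hence $\|S_\theta x\|_q^q\le e^{-2\lambda\theta}\|x\|_q^q$, which gives the first bound. The second follows from $1/\min_i\pi_i\le\chi\le2^q$.

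The matrix $I-A/\bar a$ is nonnegative and self-adjoint, with row sums at most one. It is therefore a contraction in $\|\cdot\|_q$, so $A$ has norm at most $2\bar a$. Thus $\|S_\theta x\|_q\ge e^{-2\bar a\theta}\|x\|_q$, and $q\Phi(x)\ge\|x\|_q^q/(2q\bar a)$. It follows that $\|x\|_\infty^q\le q\chi W(x)^q$. Finally, $(q\chi)^{1/q}\le2\cdot6^{1/6}<2.7$. ∎

The next lemma is the main estimate. It bounds the effect of evaluating $G$ at a wrong point, with a constant that does not depend on the grid.

**Lemma 3.** For all $x,a,w\in\mathbb R^n$, the Jacobian $G'$ satisfies

$$|\langle G'(x)a,Aw\rangle|\le10(q-1)\,\|x\|_{q-2}^{q-2}\,\|a\|_\infty\|w\|_\infty .$$

*Proof.* Put $s=q-2$, which is even and at least $4$. By homogeneity, assume that $\|x\|_s=\|a\|_\infty=\|w\|_\infty=1$. Write

$$f=S_\theta x,\qquad a_\theta=S_\theta a,\qquad w_\theta=S_\theta w,\qquad u=|f|^{s/2}.$$

Then $|a_\theta|,|w_\theta|\le1$, and

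$$\langle G'(x)a,Aw\rangle=(q-1)\int_0^\infty\langle u^2a_\theta,Aw_\theta\rangle\,d\theta .\tag{12}$$

Add a ground vertex, joined to every area, at which all vectors are zero. There are edge weights $g\ge0$ such that

$$\langle b,Ab'\rangle=\sum g\,\nabla b\,\nabla b',$$

where the sum runs over all edges and $\nabla$ is the difference along an edge. A bar will denote the mean over the two ends of an edge, so that $\nabla(bb')=\bar b\,\nabla b'+\bar b'\,\nabla b$. Define

$$E=\int_0^\infty\sum g\,(\nabla u)^2d\theta,\qquad Q(w)=\int_0^\infty\sum g\,\overline{u^2}\,(\nabla w_\theta)^2d\theta .$$

Both are finite, since $S_\theta$ decays exponentially.

We first bound $E$. Apply the Cauchy–Schwarz inequality to the integral of $\frac s2|r|^{s/2-1}$ between the two values of $f$ on an edge. This gives the Stroock–Varopoulos inequality

$$(\nabla u)^2\le\frac{s^2}{4(s-1)}\,\nabla f\,\nabla(f^{s-1}).$$

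Since $\int_0^\infty\langle f^{s-1},Af\rangle\,d\theta=1/s$, we obtain $E\le\frac{s}{4(s-1)}\le\frac13$. Also $|\nabla(u^2)|\le2(\overline{u^2})^{1/2}|\nabla u|$, and therefore

$$\int_0^\infty\sum g\,|\nabla(u^2)|\,|\nabla w_\theta|\,d\theta\le2\sqrt{Q(w)/3}.\tag{13}$$

We next bound $Q$. By convexity, $sf_i^{s-1}(f_i-f_j)\ge f_i^s-f_j^s$. Hence $\partial_\theta(u^2)\le-A(u^2)$ entrywise, and

$$\begin{aligned}\frac d{d\theta}\langle u^2,w_\theta^2\rangle&\le-\langle A(u^2),w_\theta^2\rangle-2\langle u^2w_\theta,Aw_\theta\rangle\\&=-\sum g\Big(2\,\overline{u^2}\,(\nabla w_\theta)^2+4\,\overline{w_\theta}\,\nabla(u^2)\nabla w_\theta\Big).\end{aligned}$$

The quantity $\langle u^2,w_\theta^2\rangle$ is at most $1$ at $\theta=0$ and tends to $0$. Integrating and using (13) yields

$$2Q(w)\le1+8\sqrt{Q(w)/3}.$$

Thus $\sqrt{Q(w)}\le2.6$. The same bound holds for $Q(a)$.

Finally, $\nabla(u^2a_\theta)=\overline{u^2}\,\nabla a_\theta+\overline{a_\theta}\,\nabla(u^2)$. By the Cauchy–Schwarz inequality and (13), the integral in (12) has absolute value at most

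$$\sqrt{Q(a)Q(w)}+2\sqrt{Q(w)/3}\le6.76+3.01<10.\qquad∎$$

*Proof of Theorem 2.* The generation limit is immediate from (9). The vector $V(t)$ is a convex average of $0$ and past values of $V^{\rm set}$, which gives the voltage limit.

Now let $P^m$ be feasible, fix a schedule, and define

$$x=\omega-\omega^*+M^{-1}\big(V^{\rm nom}C(V-V^*)-hLV\big).$$

Then $x(0)=0$. By (2) and $h\dot V=V^{\rm set}-V$, the imbalance cancels:

$$M\dot x=(P^{\rm gen}-LV^{\rm set})-(P^{{\rm gen}*}-LV^*).\tag{14}$$

Whenever $|p_i|\le e_i^{\rm gen}$ for all $i$ and $\|v\|_\infty\le e^V$, we have $|(p-Lv)_i|\le2K_{ii}$. Consequently $\|\dot x\|_\infty\le2(2+\varepsilon)\bar a$ and $\|M^{-1}LV\|_\infty\le2(1+\varepsilon)\bar a$. By (10),

$$\|\omega-x\|_\infty\le\eta,\qquad\|z-x\|_\infty\le\eta.\tag{15}$$

For the same $p$ and $v$,

$$K^{-1}(p-Lv)=K^{-1}\big(p+\operatorname{diag}(e_i^{\rm gen})\,v/e^V\big)-v/e^V.$$

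Since $K^{-1}\ge0$ and $K$ maps the all-ones vector to $(e_i^{\rm gen})_i$, the entries of this vector are at most $3$ in absolute value.

Let $\hat p_i=-e_i^{\rm gen}\operatorname{sign}G_i(z)$ and

$$w=K^{-1}\big[(\hat p-L\hat v)-(P^{{\rm gen}*}-LV^*)\big].$$

Then $\|w\|_\infty\le6$. The pair $(\hat p,\hat v)$ minimizes $G(z)^T(p-Lv)$ over all values available to the schedule, so $\langle G(z),Aw\rangle\le0$. Equation (14) becomes

$$\dot x=Aw-\varepsilon A\operatorname{sat}(z/\Omega).$$

Put $r=\Omega/3=250q^2\eta/\varepsilon$ and $\kappa=\varepsilon/\Omega$. Note that $r\ge250q\eta$. Consider a time at which $r\le W(x)\le1.1r$. By Lemma 2 and (15),

$$\|z\|_\infty\le2.97r+\eta<\Omega,$$

so the droop is not saturated. Writing $\xi=\|x\|_q\ge r$, we get

$$\dot\Phi\le\langle G(x)-G(z),Aw\rangle-\kappa\langle G(x),Ax\rangle-\kappa\langle G(x),A(z-x)\rangle .$$

We bound the three terms in turn.

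- Lemma 3, applied along the segment from $z$ to $x$, bounds the first term by $60q\eta(\xi+\eta)^{q-2}\le61q\eta\,\xi^{q-2}$.
- By (11), the second term equals $-\kappa\xi^q/q$.
- By homogeneity, $G(x)=G'(x)x/(q-1)$. Lemmas 2 and 3 then bound the third term by $20\kappa\eta\,\xi^{q-1}\le0.08\,\kappa\xi^q/q$.

Since $\kappa\xi^2\ge\kappa r^2=250q^2\eta/3$, at almost every such time we have

$$\dot\Phi\le q\eta\,\xi^{q-2}\big(61-0.92\cdot250/3\big)<0.$$

Therefore $W(x(t))\le r$ for all $t$. By Lemma 2 and (15), $\|\omega\|_\infty\le2.7r+\eta\le\Omega$. ∎

**Remark 2.** Line inductances and turbine lags only increase $\eta$. Suppose that $\tau_{ij}\dot I_{ij}=-I_{ij}+(V_i-V_j)/R_{ij}$, and that the converters use the measured line currents in (9). Subtracting $V^{\rm nom}\sum_j\tau_{ij}(I_{ij}-I_{ij}^*)/m_i$ from $x_i$ restores (14), and adds at most $2(2+\varepsilon)\bar a\max\tau_{ij}$ to $\eta$. A first-order turbine lag $T_i$ is removed by adding $T_iP_i^{\rm gen}/m_i$ to $x_i$. This adds at most $(1+\varepsilon)\max_iT_ie_i^{\rm gen}/m_i$.

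**Remark 3.** The exact relation between power and current can be treated by a change of variables. For absolute voltages $U_i$,

$$U_i(\mathcal L_RU)_i=\tfrac12(\mathcal L_RU^2)_i+\Gamma_i,\qquad\Gamma_i=\tfrac12\sum_{j\in\mathcal N_i}(U_i-U_j)^2/R_{ij}.$$

Thus (2) holds exactly if $V_i$ denotes the deviation of $U_i^2/(2V^{\rm nom})$ and $P_i^{\rm gen}$ denotes the deviation of generation net of the loss $\Gamma_i$. Theorem 2 then applies, with the limits imposed on these variables.

### B. Optimality analysis

We now show that neither the square of the logarithm nor the factor $1/\varepsilon$ can be improved on the ring. This holds even for a centralized controller that measures the imbalance without delay.

**Theorem 3.** Let Assumption 1 hold, with $n$ sufficiently large and $0\le\varepsilon\le c\log n$. Every causal controller that meets Objective 1 has

$$\alpha\ \ge\ \frac{c\,\log^2n}{\varepsilon+n^{-1/20}} .$$

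The proof follows a slow random walk around the ring. A visible surplus at the walker's position uses up the nominal voltage band there. Meanwhile the schedule, which knows where the walker will go, moves energy in advance at about $\log n$ length scales.

*Proof.* Fix $\delta\in[n^{-1/16},10^{-2}]$, to be chosen at the end. Let $X_t$ be a random walk on $\mathbb Z$ whose steps are $+1$ and $-1$ with probability $\delta^2/2$ each, and $0$ otherwise. As a position on the ring, $X_t$ is read modulo $n$. The *scales* $\ell$ are the powers of $8$ in $[n^{1/16},n^{1/8}]$. There are at least $\frac1{16}\log_8n-1$ of them.

*Step 1: cycles.* For each scale, divide integer time into consecutive *cycles* of length $64\ell^2$, starting at time $0$. For a cycle $t_0,\dots,t_2$, let $t_1=t_0+\ell^2-1$, and call $t_0,\dots,t_1$ its *charging phase*. This phase is a union of whole cycles of each smaller scale. The cycle is *good* if

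$$\max_{t_0\le t\le t_1}|X_t-X_{t_0}|\le2\delta\ell,\qquad\max_{t_1\le t\le t_2}|X_t-X_{t_1}|\le\frac\ell2,\qquad|X_{t_2}-X_{t_1}|\ge3\delta\ell .$$

By Kolmogorov's inequality, the first condition fails with probability at most $1/4$, and the second with probability at most $252\delta^2$. The variable $X_{t_2}-X_{t_1}$ has variance $63\delta^2\ell^2\ge1$, so its fourth moment is at most four times its squared variance. By the Paley–Zygmund inequality, the third condition holds with probability at least $(6/7)^2/4=9/49$. The first condition is independent of the other two, and so

$$\Pr(\text{good})\ge\tfrac34\big(\tfrac9{49}-252\delta^2\big)\ge\tfrac1{10}.$$

Put $\sigma=\operatorname{sign}(X_{t_2}-X_{t_1})$ for a good cycle, and $\sigma=0$ otherwise.

*Step 2: the hidden part of the schedule.* Fix a smooth $\varphi$ with $\varphi(u)=u$ for $|u|\le3$ and $\varphi(u)=0$ for $|u|\ge6$. Using the cycle of scale $\ell$ that contains $t$, define

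$$\varphi_{\ell,t}(i)=\sigma\,\varphi\big((i-X_{t_0})/\ell\big).$$

Define gates $g_{\ell,t}\in\{0,1\}$ in order of increasing scale. Let $g_{\ell,t}=1$ exactly when $t$ is in the charging phase and

$$\varphi_{\ell,t}(X_t)\sum_{\ell'<\ell}g_{\ell',t}\,\varphi_{\ell',t}(X_t)\le0.\tag{16}$$

Each term $g_{\ell,t}\varphi_{\ell,t}(X_t)$ has absolute value at most $2\delta$, and its product with the preceding partial sum is nonpositive. Hence all the partial sums lie in $[-2\delta,2\delta]$.

Let $N_{\ell,t}=\sum_{t_0\le t'<t}g_{\ell,t'}$, so that $N_{\ell,t}\le\ell^2$. Put

$$v_t=\sum_\ell g_{\ell,t}\varphi_{\ell,t},\qquad Z_t=\sum_\ell N_{\ell,t}\varphi_{\ell,t},\qquad f=v-DZ .$$

The contribution of a scale to $f_t$ cancels except at the end of a cycle:

$$f_t=\sum_{\ell:\ t\text{ ends a cycle of scale }\ell}N_{\ell,t}\,\varphi_{\ell,t}.\tag{17}$$

Thus $f_t$ depends only on $X_0,\dots,X_t$, although $v_t$ and $Z_t$ depend on the future.

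*Step 3: feasibility.* In a good cycle, $|X_t-X_{t_0}|\le\ell$. Hence $\varphi_{\ell,t}$ is affine within distance $2\ell$ of $X_t$, and it vanishes at distance $7\ell$ or more. Fix a node $i$ at distance $d$ from $X_t$, and divide the scales into three groups.

- Scales with $\ell\le d/8$ contribute nothing to $v_t(i)$ or to $(LZ_t)(i)$.
- Scales with $\ell\ge d$ contribute nothing to $(LZ_t)(i)$. By the bound on the partial sums, their total contribution to $v_t(i)$ has absolute value at most $4\delta+\sum_{\ell\ge d}d/\ell\le2$.
- At most one scale remains. It contributes at most $\sup|\varphi|$ to $|v_t(i)|$ and at most $\sup|\varphi''|$ to $|(LZ_t)(i)|$.

So there is a constant $c_0\le1$ with $c_0\|v\|_\infty\le1$ and $c_0\|LZ\|_\infty\le\frac12$.

Let $b_t$ equal $1-2\delta$ at $X_t$, $0$ at the other nodes at distance less than $8n^{1/8}$ from $X_t$, and $-1$ elsewhere. We have $|v_t(X_t)|\le2\delta$, and $v_t=0$ wherever $b_t=-1$. Hence $\|b+c_0v\|_\infty\le1$. By Lemma 1, the array

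$$F=b+c_0f=(b+c_0v)-D(c_0Z)$$

generates a feasible imbalance for every path of the walk. Since the controller is causal, $y_{t+1}$ depends only on $X_0,\dots,X_t$.

*Step 4: a potential along the walk.* Let

$$\mu=n^{-1/2},\qquad \Pi=\mu(L+\mu I)^{-1},\qquad U_t=(L+\mu I)^{-1}y_t.$$

The matrix $\Pi$ is stochastic. By its Fourier expansion, its entries are at most

$$\frac1n\sum_{k=0}^{n-1}\frac{\mu}{\mu+4\sin^2(\pi k/n)}=O(n^{-1/4}).$$

Objective 1 gives $\|U_t\|_\infty\le\alpha'/\mu$ and $\|LU_t\|_\infty=\|y_t-\Pi y_t\|_\infty\le2\alpha'$.

The step $X_{t+1}-X_t$ is independent of $(U_{t+1},X_t)$. Therefore

$$\mathbb E\big[U_{t+1}(X_{t+1})-U_{t+1}(X_t)\big]=-\frac{\delta^2}2\,\mathbb E\big[(LU_{t+1})(X_t)\big]\ge-\delta^2\alpha'.\tag{18}$$

By (4),

$$U_{t+1}-U_t=\Pi\bar P_t/\mu+(I-\Pi)(\gamma F_t-\bar V_t).$$

The terms with $\bar P_t$ and $\bar V_t$ contribute at least $-(1+\varepsilon)(2+n^{-1/2})$ to each entry. The vector $b_t$ differs from $-1$ at $O(n^{1/8})$ nodes, so

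$$[(I-\Pi)b_t](X_t)\ge2-2\delta-O(n^{-1/8}).$$

Combining these bounds gives

$$U_{t+1}(X_t)-U_t(X_t)\ge\gamma c_0\,[(I-\Pi)f_t](X_t)-2\varepsilon-2\delta-O(n^{-1/8}).\tag{19}$$

*Step 5: the gain from each scale.* At the end of a good cycle, $\varphi_{\ell,t_2}(X_{t_2})\ge\delta$. For large $n$ we also have $\|\Pi\varphi_{\ell,t_2}\|_\infty=O(n^{-1/8})\le\delta/2$. By (17), a good cycle contributes at least $\delta N_{\ell,t_2}/2$ to $[(I-\Pi)f_{t_2}](X_{t_2})$. Other cycles contribute zero.

Now negate all steps of the walk between $t_1$ and $t_2$. This preserves the law of the walk and the event that the cycle is good. It reverses $\sigma$, and for $t$ in the charging phase it leaves $X_t$ and the sum in (16) unchanged. Each gate of the charging phase is therefore open for at least one of the two paths. It follows that

$$\mathbb E\big[N_{\ell,t_2}1_{\rm good}\big]\ge\tfrac12\ell^2\Pr(\text{good})\ge\ell^2/20.$$

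So each scale contributes at least $\gamma c_0\delta/2560$ per time step to the time average of the expectation of (19).

*Step 6: conclusion.* Sum (18) and the expectation of (19) over $t<T$, divide by $T$, and let $T\to\infty$. The left side telescopes, and it tends to zero because $U$ is bounded. For large $n$, the terms $2\delta+O(n^{-1/8})$ are less than half of the total gain from the scales. Hence there is a constant $c_2$ with

$$2\varepsilon+\delta^2\alpha'\ge c_2\,\delta\log n .$$

Choose

$$\delta=\max\Big\{\frac{4\varepsilon}{c_2\log n},\ n^{-1/16}\Big\}.$$

This is at most $10^{-2}$ when $c$ is small and $n$ is large. We obtain $\alpha'\ge c_2\log n/(2\delta)$. For large $n$ we have $\alpha\ge\alpha'-1$ and $n^{-1/16}\log n\le n^{-1/20}$, and the theorem follows. ∎

**Corollary 1.** Let Assumption 1 hold, with $n$ sufficiently large and $n^{-1/20}\le\varepsilon\le c\log n$. The infimum of the factors $\alpha$ with which a causal controller can meet Objective 1 is $\Theta(\log^2n/\varepsilon)$. The controller (9) attains this order when $h$ and $\nu$ are small.

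*Proof.* On the ring, $\lambda=\pi_i=1/n$ and $\bar a=2+1/n$. Thus $q=\Theta(\log n)$ and $\varepsilon\le q$. Moreover $\eta\le2$ for small $h$ and $\nu$. Now apply Theorems 2 and 3. ∎

**Remark 4.** With $\varepsilon=0$, Theorem 3 shows that every causal controller on the ring has a factor of at least a power of $n$. A polylogarithmic factor therefore requires a positive margin.

## VI. Discussion and Conclusions

We have treated frequency control through an MTDC grid with limits that must hold at all times and imbalances that may vary arbitrarily. On every connected grid, one explicit feedback handles all imbalances that a clairvoyant schedule can handle. It needs a margin $\varepsilon$ on voltages and reserves, and it widens the frequency band by a factor $O(q^2/\varepsilon)$ when delays, sensor errors and DC capacitances are small. On the uniform ring this order is optimal over the range of margins in Corollary 1. Linear controllers and decentralized droop lose a power of $n$ on that ring. The advantage of the nonlinear secondary layer is therefore a gap between actual worst-case errors, whereas [3] compares upper bounds.

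The results are worst-case scaling laws. The constants have not been optimized and are too large to size a grid with a few terminals, and the controller has not been simulated. The lower bounds are proved for the ring, and particular grids may allow smaller factors. The controller switches its set points between extreme values, and the model puts no rating on the power that charges the terminal capacitors. We also make no claim that the frequencies return to nominal under constant imbalances. It remains open whether the dependence of $q$ on the spread of the resistances can be removed, and whether the same order is attainable when information travels only one line per sampling period.
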